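\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\nrm}[1]{\|#1\|_{L^2}}
\newcommand{\Fit}{\mathrm{Fit}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{The Optimal Rate of Gradient Boosting on Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Streaming gradient boosting combines $N$ weak online learners of edge $\gamma$ to minimize a convex loss. For smooth, strongly convex losses with condition number $\kappa$, Hu et al.\ (2017) showed that the initial excess loss can be shrunk by the factor $(1-\gamma^2/(16\kappa))^N$. We improve the factor to
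\[
\Phi_N=\frac{\kappa(1-\gamma)^N}{1+(\kappa-1)(1-\gamma)^N},
\]
which has no condition number in the exponent. We then attain $\Phi_N$, up to an arbitrarily small relative error, under a weaker edge assumption. This assumption allows label noise and holds for ordinary no-regret learners over a class with a batch edge. Under it we prove a matching lower bound for every $N$, $\gamma$ and $\kappa$, valid for any rule that predicts from $N$ weak hypotheses. For non-smooth Lipschitz losses we replace the earlier $O(\ln N/N)$ rate by $(1-\gamma)^{N/2}$, again with the optimal constant.
\end{abstract}

\section{INTRODUCTION}

Gradient boosting \citep{friedman} builds an accurate predictor as a sum of simple ones. On a data stream, each member of the sum is evaluated on each example, so the ensemble size $N$ sets the cost of every prediction. It is therefore natural to ask how much accuracy $N$ weak hypotheses can buy.

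\citet{hu} studied this question with their Streaming Gradient Boosting (SGB) algorithm. Suppose the losses are $\lambda$-strongly convex and $\beta$-smooth, let $\kappa=\beta/\lambda$, and suppose each weak learner removes a fraction $\gamma$ of the squared norm of its targets. Their main theorem bounds the limiting average regret, and the limiting excess risk, by $(1-\gamma^2/(16\kappa))^N$ times an upper bound on the initial excess loss. The exponent is small for ill-conditioned losses, and for non-smooth losses their rate drops to $O(\ln N/N)$. The assumption is also strong. As they observe, for the square loss it sends the risk itself to zero. With noisy labels it therefore cannot hold at a fixed $\gamma$ for all $N$.

In this work we show that the right factor is
\begin{equation}\label{eq:phi}
\Phi_N=\frac{\kappa(1-\gamma)^N}{1+(\kappa-1)(1-\gamma)^N}
\le \min\Big\{\kappa(1-\gamma)^N,\ \big(1-\tfrac{\gamma}{\kappa}\big)^N\Big\}.
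\end{equation}
This is smaller than the factor of \citet{hu} for all values of the parameters. To shrink the excess loss by a factor $\delta$ now takes $\lceil\gamma^{-1}\ln(\kappa/\delta)\rceil$ weak hypotheses, in place of about $16\kappa\gamma^{-2}\ln(1/\delta)$. For $\gamma=0.1$, $\kappa=100$ and $\delta=10^{-3}$, the new bound asks for $110$ hypotheses and the old one for over a million.

Our first algorithm attains $\Phi_N$ in the model of \citet{hu}, with $N$ learners running side by side (Theorem~\ref{thm:abs}). Our main algorithm asks each learner to explain only a fraction $\gamma$ of what the comparator class can explain. Under this weaker assumption the average regret of SGB can be $\Omega(1/N)$. By freezing hypotheses and repeatedly refitting a small ensemble, we still come arbitrarily close to $\Phi_N$, on both stochastic and adversarial streams (Theorem~\ref{thm:rel}). Both algorithms extend to non-smooth losses with an exponential rate (Theorem~\ref{thm:lip}). Finally, we show that no booster can improve these limiting bounds under the weaker assumption, even by a constant factor (Theorem~\ref{thm:lower}).

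\section{RELATED WORK}

Online boosting began with \citet{oza}. Its theory for classification is due to \citet{chen} and \citet{bkl}. For regression, \citet{bhkl} compete with the convex hull of the weak class at the rate $1/N$ for smooth losses, which is optimal without an edge. \citet{hs} obtain $1/\sqrt N$ for Lipschitz losses. \citet{agarwal} obtain $(1-1/\kappa)^N$ from learners that already have no regret on quadratics against the comparator class. A single learner can suffice if its guarantee survives feedback that depends on its current output \citep{bhkl,nr}. In general this excludes learners that draw one hypothesis at random from a non-convex class, and we do not assume it.

Our work is closest to \citet{hu}, who carried the batch edge of \citet{gb} over to streams. In the batch setting, with $\gamma$ the squared cosine, the known rates are $(1-\gamma/\kappa)^N$ for gradient boosting \citep{gb,lm} and $\exp(-\Omega(\gamma N/\sqrt\kappa))$ for its accelerated version \citep{agbm}. In all of these exponential bounds the ensemble size grows polynomially with $\kappa$. In ours it grows logarithmically. Our main algorithm discards most of the hypotheses it trains, so its gain is in ensemble size and cost per example, and not in the total number of fits.

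Several of our ingredients are known. Fitting residuals of a fixed target is matching pursuit, or $L_2$-boosting \citep{mz,by}. Proximal targets were used in boosting by \citet{fouillen}. Training a larger ensemble and then compressing it appears in \citet{bucilua}, and \citet{gronlund} use it to get optimal margins. Our refitting loop is a relative of gradient descent with compressed iterates. For that method, \citet{kr} reach a relative squared distance $O(\kappa\omega)$ when an unbiased compressor has relative variance $\omega=O(1/\kappa)$. We add a ridge penalty matched to the ensemble size, which avoids such a restriction and yields the exact constant. Our schedule for adversarial streams is the tree of lazy learners developed for swap regret by \citet{dagan} and \citet{pr}. Our lower bound uses a covering dictionary of the kind that \citet{jk} used to show that matching pursuit is optimal for squared distortion. We extend their conclusion to ill-conditioned losses and to adaptive, non-linear predictors.

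\section{PRELIMINARIES}

Losses are convex functions $\ell:\R^m\to\R$, and $\|\cdot\|$ is the Euclidean norm. A loss is $\lambda$-strongly convex and $\beta$-smooth if, for all $u$ and $y$,
\[
\tfrac\lambda2\|y-u\|^2\le \ell(y)-\ell(u)-\langle\nabla\ell(u),y-u\rangle\le\tfrac\beta2\|y-u\|^2 .
\]
We fix $\gamma\in(0,1)$ and write
\[
\rho_k=(1-\gamma)^k,\qquad \omega_k=\frac{\rho_k}{1-\rho_k},\qquad \rho=\rho_N,\qquad\omega=\omega_N .
\]
Then $\Phi_N=\beta\omega/(\lambda+\beta\omega)$ and $\rho\le\Phi_N\le\kappa\rho$. The other bound in \eqref{eq:phi} follows from convexity of $s\mapsto s^{-N}$:
\[
1/\Phi_N=(1-\kappa^{-1})+\kappa^{-1}(1-\gamma)^{-N}\ge(1-\gamma/\kappa)^{-N}.
\]

\subsection{Online Boosting Setup}

In round $t=1,\dots,T$ the booster receives an input $x_t$, predicts $y_t\in\R^m$, and is then shown $\ell_t$. Weak learners choose hypotheses from a class $\cH$. Comparators come from a linear space $\cF\supseteq\cH$, such as the span of $\cH$. The initial prediction is $0$.

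We treat risk and regret together through an \emph{evaluation pair} $(x,\ell)$.
\begin{itemize}
\item In the \emph{stochastic setting} the examples are i.i.d.\ from a distribution $D$, and $(x,\ell)$ is a fresh draw. We assume that $\ell(0)$ is integrable and that members of $\cF$ are square integrable.
\item In the \emph{adversarial setting} the sequence is arbitrary but fixed in advance, and $(x,\ell)=(x_t,\ell_t)$ for a uniformly random round $t$. A predictor that changes over time is evaluated as it stands in that round.
\end{itemize}
For a random vector $Y$, let $L(Y)=\E\,\ell(Y)$ and $\nrm{Y}^2=\E\|Y\|^2$. The expectations include all randomness of training. We identify a predictor $f$ with $f(x)$. Thus $L(Y)-L(f)$ is the expected excess risk in the first setting and the expected average regret in the second. The initial excess loss is $\Delta(f)=L(0)-L(f)$.

\section{WEAK ONLINE LEARNING}

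A weak learner faces a stream $(x_j,z_j)_{j\le n}$ of inputs and regression targets. It picks $h_j\in\cH$, possibly at random, after seeing the first $j-1$ pairs. We first recall the condition of \citet{hu}.

\begin{definition}[Absolute Edge]\label{def:abs}
A learner has absolute edge $\gamma$ with excess loss $R(n)\ge0$ on a stream if
\[
\sum_{j=1}^n\|z_j-h_j(x_j)\|^2\le(1-\gamma)\sum_{j=1}^n\|z_j\|^2+R(n).
\]
\end{definition}

This asks the learner to explain part of the target even when the target is pure noise. The next definition removes that demand. Write $\bar\E$ for $\frac1n\sum_{j\le n}\E$.

\begin{definition}[Relative Edge]\label{def:rel}
Consider a possibly random stream that is independent of the learner's coins. The learner has relative edge $\gamma$ with rate $r_n\ge0$ on it if, for every $f\in\cF$,
\begin{equation}\label{eq:rel}
\bar\E\|z_j-h_j(x_j)\|^2\le(1-\gamma)\,\bar\E\|z_j\|^2+\gamma\,\bar\E\|z_j-f(x_j)\|^2+r_n\big(1+\bar\E\|z_j\|^2\big).
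\end{equation}
\end{definition}

An absolute edge that holds in expectation gives a relative edge with $r_n=R(n)/n$. If it holds only with probability $1-\delta$, and targets and outputs are bounded, the rate grows by $O(\delta)$.

\subsection{When Does the Relative Edge Hold?}

Say that $\cH$ has \emph{batch edge} $\gamma$ under an input distribution $\mu$ if
\[
\inf_{h\in\cH}\E_\mu\|f(x)-h(x)\|^2\le(1-\gamma)\,\E_\mu\|f(x)\|^2\qquad\text{for all }f\in\cF .
\]
This is the condition of \citet{gb}, imposed only on members of $\cF$. It does not involve the labels. For example, let $\cF$ consist of the functions that are constant on each of $d$ cells, and let $\cH$ consist of those supported on at most $k$ cells. Then $\cH$ has batch edge $k/d$ under every $\mu$.

\begin{proposition}\label{prop:edge}
Suppose $\cH$ has batch edge $\gamma$ under the average law of $x_1,\dots,x_n$. Suppose the learner's expected average regret for the square loss, against each fixed $h\in\cH$, is at most $r_n(1+\bar\E\|z_j\|^2)$. Then the learner has relative edge $\gamma$ with rate $r_n$.
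\end{proposition}

The proof is in Appendix~\ref{app:edge}. The targets may be noisy, and their conditional mean need not lie in $\cF$.

\section{ALGORITHM}

\subsection{Smooth Loss Functions}

Both of our algorithms rest on one observation. Take any predictor $u$, and let $N$ weak learners fit the gradient step $u-\nabla\ell(u)/\beta$, each working on the residual left by those before it. The loss of their sum exceeds the loss of $u$ by at most $\frac{\beta\omega}2\nrm{u}^2$, up to the learners' excess loss. The price of using only $N$ hypotheses is thus a ridge penalty, and $u$ should minimize the penalized loss.

Under an absolute edge, $u$ can be chosen separately for each example. This gives Alg.~\ref{alg:abs}. Its minimization is over $\R^m$ and makes no use of the weak learners.

\begin{algorithm}[ht]
\caption{Boosting with Ridge Targets}\label{alg:abs}
\begin{algorithmic}[1]
\STATE \textbf{Input:} weak learners $\cA_1,\dots,\cA_N$, edge $\gamma$, smoothness $\beta$.
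\FOR{$t=1$ to $T$}
\STATE Receive $x_t$. Let $y_t^0=0$ and $y_t^i=y_t^{i-1}+h_t^i(x_t)$, where $h_t^i$ is the hypothesis of $\cA_i$.
\STATE Predict $y_t=y_t^N$ and receive $\ell_t$.
\STATE Let $u_t=\argmin_{u\in\R^m}\{\ell_t(u)+\frac{\beta\omega}2\|u\|^2\}$ and $z_t=u_t-\nabla\ell_t(u_t)/\beta$.
\STATE For each $i$, feed $(x_t,\,z_t-y_t^{i-1})$ to $\cA_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in \citet{hu}, the edge is assumed on the streams that the algorithm generates, and no learner's target depends on its own current output.

\begin{theorem}\label{thm:abs}
Let the losses be $\lambda$-strongly convex and $\beta$-smooth, with $\lambda>0$. On every run of Alg.~\ref{alg:abs} in which each $\cA_i$ has absolute edge $\gamma$ with excess loss $R(T)$, every function $f$ satisfies
\[
\frac1T\sum_{t=1}^T\big[\ell_t(y_t)-\ell_t(f(x_t))\big]\le\frac{\Phi_N}T\sum_{t=1}^T\big[\ell_t(0)-\ell_t(f(x_t))\big]+\frac{\beta R(T)}{2\gamma T}.
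\]
In the stochastic setting, if the edge holds in expectation, then $\bar y=\frac1T\sum_{t,i}h_t^i$ satisfies $L(\bar y)-L(f)\le\Phi_N\Delta(f)+\beta R(T)/(2\gamma T)$ for all $f\in\cF$.
\end{theorem}

The proof is in Appendix~\ref{app:abs}. When losses are bounded by $B$ and $R(T)=o(T)$, the limit is at most $2B\Phi_N$, against $2B(1-\gamma^2/(16\kappa))^N$ in Theorem~5.1 of \citet{hu}.

The relative edge brings two new difficulties. First, with noise the best $u$ cannot be read off a single example, so it must be learned. We learn it by gradient descent on the penalized loss, refitting a \emph{guide} ensemble of fixed size $M$ at each step. Second, a learner cannot correct the fresh random choices of the learners before it. Appendix~\ref{app:counter} shows that this limits both SGB and Alg.~\ref{alg:abs} to average regret $\Omega(1/N)$. We therefore hold earlier hypotheses fixed while a later one is trained.

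Alg.~\ref{alg:rel} consists of $Q=KM+N$ \emph{stages}. Each stage has a target, which is a function of the example and of the hypotheses of earlier stages. Each stage supplies one hypothesis.

\begin{algorithm}[ht]
\caption{Boosting by Refitting}\label{alg:rel}
\begin{algorithmic}[1]
\STATE \textbf{Input:} sizes $N$ and $M$, number of refits $K$, smoothness $\beta$, penalty $\tau$.
\STATE \textbf{Subroutine} $\Fit(z,k)$: for $i=1,\dots,k$, open a stage with target $z-\sum_{j<i}h^j(x)$ and let $h^i$ be its hypothesis. Return $h^1+\dots+h^k$.
\STATE Set $F_0=0$.
\FOR{$k=1$ to $K$}
\STATE $F_k=\Fit\Big(F_{k-1}(x)-\dfrac{\nabla\ell(F_{k-1}(x))+\tau F_{k-1}(x)}{\beta+\tau},\ M\Big)$.
\ENDFOR
\STATE Predict with $S=\Fit\big(F_K(x)-\nabla\ell(F_K(x))/\beta,\ N\big)$.\label{line:last}
\end{algorithmic}
\end{algorithm}

The stages are placed in time in one of two ways. In both, each copy of the weak learner is run for $n\ge2$ steps.

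\emph{Stochastic schedule} ($T=Qn$). Run the stages in order. Each one trains a fresh copy on the next $n$ examples and keeps one of its $n$ hypotheses, at an index drawn uniformly in advance. Discard $F_{k-1}$ once $F_k$ is complete. At most $2M$ hypotheses and one learner are stored. An example costs one gradient, one weak update and at most $2M$ evaluations.

\emph{Adversarial schedule} ($T=n^Q$). For $q=0,\dots,Q$, cut time into consecutive level-$q$ blocks of length $n^{Q-q}$. Stage $q$ starts a fresh copy in each level-$(q-1)$ block. It uses that copy's $j$th hypothesis throughout the $j$th level-$q$ sub-block, and then feeds the copy one example drawn uniformly from that sub-block. This stores $Q$ learners and makes $\sum_{q=1}^Qn^q\le2T$ weak updates in total.

Given $\epsilon\in(0,1]$ and $\tau>0$, we set
\begin{equation}\label{eq:par}
b=\beta+\tau,\quad \chi=\frac b{\lambda+\tau},\quad
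M=2N+\Big\lceil\frac1\gamma\ln\frac{128}{\epsilon^3}\Big\rceil,\quad
K=\Big\lceil2\chi\ln\frac1{\epsilon\rho}\Big\rceil .
\end{equation}
Our assumption on the learners is the following.
\begin{quote}
\textbf{(E)} Conditionally on the earlier stages, each copy has relative edge $\gamma$ with rate $r_n$ on its stream, and $r_n\le\gamma\min\{1/(48\chi^2),\ \epsilon\rho/4\}$.
\end{quote}
The learners' excess loss enters our bounds through
\[
\cE_n(f)=\frac{8b\chi r_n}\gamma\,W(f),\qquad W(f)=1+\nrm{f}^2+G^2/\beta^2 ,
\]
where $G$ is a bound on $\nrm{\nabla\ell(0)}$.

\begin{theorem}\label{thm:rel}
Let the losses be $\lambda$-strongly convex and $\beta$-smooth, with $\lambda\ge0$ and $\nrm{\nabla\ell(0)}\le G$. Run Alg.~\ref{alg:rel} with $\tau=(1+\epsilon)\beta\omega$ and the parameters \eqref{eq:par}, and assume (E). Let $f\in\cF$ have $\Delta(f)\ge0$. In both the stochastic and the adversarial setting, if $\lambda>0$ then
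\begin{equation}\label{eq:main}
L(S)-L(f)\le(1+4\epsilon)\,\Phi_N\,\Delta(f)+\cE_n(f).
\end{equation}
For every $\lambda\ge0$ we also have
\begin{equation}\label{eq:convex}
L(S)-L(f)\le(1+\epsilon)^2\,\frac{\beta\omega}2\nrm{f}^2+\epsilon\rho\,\Delta(f)+\cE_n(f).
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:rel}, first shows that either schedule makes $\Fit(\cdot,k)$ act as one learner of relative edge $1-\rho_k$. Each refit is then an inexact gradient step. The ridge penalty caps the condition number at $\chi\le\min\{\kappa,1/\rho\}$, and the errors of the steps stay under control once $\rho_M$ is a small multiple of $\rho^2$. This is why about $2N$ hypotheses suffice for the guide, whatever the value of $\kappa$.

\paragraph{Remark}
If $r_n\to0$, the numerical condition in (E) holds for large $n$, and $\cE_n(f)\to0$ uniformly over comparators of bounded norm. A regret guarantee for bounded targets is enough for this. Indeed, suppose that $\|\nabla\ell(0)\|\le G$ always, and that the learner turns bounded targets into uniformly bounded hypotheses. By induction over the stages, all targets are then bounded independently of $n$, and Proposition~\ref{prop:edge} applies given the batch edge.

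When $r_n=O(n^{-1/2})$, the last term of \eqref{eq:main} decays as $\sqrt{Q/T}$ in the stochastic setting. In the adversarial setting it decays only as $T^{-1/(2Q)}$, so there the theorem is best read as a statement about the limit $T\to\infty$. Bound \eqref{eq:convex} gives an exponential rate without strong convexity, for instance for the unregularized logistic and softmax losses.

\subsection{Non-smooth Loss Functions}

Now let the losses be convex and $G$-Lipschitz, and let $C>0$ bound the norm of the comparator. Since $\beta$ is absent from our exponent, we can smooth the loss finely at little cost. The Moreau envelope
\[
\hat\ell(y)=\min_v\big\{\ell(v)+\tfrac\beta2\|y-v\|^2\big\}
\]
is convex, $\beta$-smooth and $G$-Lipschitz, and satisfies $\hat\ell\le\ell\le\hat\ell+G^2/(2\beta)$ \citep{beck}. We modify the two algorithms as follows.
\begin{itemize}
\item In Alg.~\ref{alg:abs}, use $z_t=u_t=\argmin_u\{\ell_t(u)+\frac{G\sqrt\rho}{2C}\|u\|^2\}$.
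\item In Alg.~\ref{alg:rel}, use $\hat\ell$ with $\lambda=0$, $\beta=G/(\epsilon C\sqrt\rho)$, $\tau=(1+\epsilon)G\sqrt\rho/C$ and the parameters \eqref{eq:par}. Replace Line~\ref{line:last} by $S=\Fit(F_K(x),N)$.
\end{itemize}

\begin{theorem}\label{thm:lip}
Let the losses be convex and $G$-Lipschitz.

(a) Under the edge assumption of Theorem~\ref{thm:abs}, the modified Alg.~\ref{alg:abs} has average regret at most
\[
GC(1-\gamma)^{N/2}+G\sqrt{R(T)/(\gamma T)}
\]
against every $f$ with $\frac1T\sum_t\|f(x_t)\|^2\le C^2$.

(b) Under (E), in both settings, the modified Alg.~\ref{alg:rel} satisfies
\[
L(S)-L(f)\le(1+3\epsilon)\,GC(1-\gamma)^{N/2}+\cE_n(f)
\]
for every $f\in\cF$ with $\nrm{f}\le C$.
\end{theorem}

The proof is in Appendix~\ref{app:lip}. To compare with Theorem~5.2 of \citet{hu}, let the losses be $\lambda$-strongly convex, with subgradients bounded by $G$, on a closed convex prediction set $\mathcal Y\ni0$. This set has diameter at most $2G/\lambda$. The extension $y\mapsto\min_{v\in\mathcal Y}\{\ell(v)+G\|y-v\|\}$ is convex and $G$-Lipschitz, agrees with $\ell$ on $\mathcal Y$, and is at least $\ell(\Pi_{\mathcal Y}y)$. Boosting the extension and projecting the output gives the limit $2G^2(1-\gamma)^{N/2}/\lambda$ in (a). The earlier bound is of order $G^2\ln N/(\gamma^2\lambda N)$.

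\subsection{Optimality}

An \emph{$N$-query predictor} evaluates at most $N$ members of $\cH$ at the input $x$, choosing each in the light of the values already seen. It outputs an arbitrary measurable function of these values and has no other access to $x$. It may depend on $D$ and on any randomness independent of $(x,\ell)$, including unlimited training data. On an i.i.d.\ stream, the online predictions of SGB and Alg.~\ref{alg:abs} are of this form, and so is $S$. (The time average $\bar y$ uses up to $NT$ hypotheses.)

\begin{theorem}\label{thm:lower}
Fix $N\ge1$, $\gamma,\epsilon\in(0,1)$, $0<\lambda\le\beta$ and $G,C>0$. There are an output dimension $m$ and a class $\cH$, with $\cF=\mathrm{span}(\cH)$, such that the following hold.

(a) The class has batch edge $\gamma$ under every input distribution. It has a learner of relative edge $\gamma$ with $r_n=O(n^{-1/2})$ on all square-integrable i.i.d.\ streams. For each bound on the targets, it has one with $r_n\to0$ on all streams obeying that bound.

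(b) For some distribution of $\lambda$-strongly convex, $\beta$-smooth losses and some $f^*\in\cF$, every $N$-query predictor $Y$ has
\[
L(Y)-L(f^*)\ge(1-\epsilon)\,\Phi_N\,\Delta(f^*)>0 .
\]

(c) For some distribution of convex $G$-Lipschitz losses and some $f^*\in\cF$ with $\nrm{f^*}=C$, every $N$-query predictor has
\[
L(Y)-L(f^*)\ge(1-\epsilon)\,GC(1-\gamma)^{N/2}.
\]
\end{theorem}

Parts (b) and (c) apply in each round of an i.i.d.\ stream, so they bound expected average regret as well as risk. Hence $\Phi_N$ and $GC(1-\gamma)^{N/2}$ are the exact minimax limits under a relative edge. The proof is in Appendix~\ref{app:lower}. It takes $m$ large, which is legitimate because neither our bounds nor those of \citet{hu} depend on $m$. For $m=1$ we prove there a lower bound of $(1-\epsilon)(1-\gamma)^N\Delta(f^*)$ in the stochastic setting, so the exponent is optimal for scalar regression too.

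\section{CONCLUSION}

We determined how far $N$ weak hypotheses of edge $\gamma$ can reduce a convex loss on a stream. The exponent depends on the edge alone, and the optimal constant can be approached with noisy labels and ordinary no-regret learners. Our algorithms use the value of $\gamma$ and the parameters of the loss, and we have not tested them empirically. Two questions remain open. One is the exact constant for scalar outputs. The other is whether, under a relative edge, the adversarial limit can be reached within a polynomial horizon.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et al.(2020)]{agarwal} N.~Agarwal, N.~Brukhim, E.~Hazan, and Z.~Lu. Boosting for control of dynamical systems. In \emph{ICML}, 2020.
\bibitem[Beck(2017)]{beck} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem[Beygelzimer et al.(2015a)]{bhkl} A.~Beygelzimer, E.~Hazan, S.~Kale, and H.~Luo. Online gradient boosting. In \emph{NIPS}, 2015.
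\bibitem[Beygelzimer et al.(2015b)]{bkl} A.~Beygelzimer, S.~Kale, and H.~Luo. Optimal and adaptive algorithms for online boosting. In \emph{ICML}, 2015.
\bibitem[Bucilu\u{a} et al.(2006)]{bucilua} C.~Bucilu\u{a}, R.~Caruana, and A.~Niculescu-Mizil. Model compression. In \emph{KDD}, 2006.
\bibitem[B\"uhlmann and Yu(2003)]{by} P.~B\"uhlmann and B.~Yu. Boosting with the $L_2$ loss: regression and classification. \emph{JASA}, 2003.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Chen et al.(2012)]{chen} S.-T.~Chen, H.-T.~Lin, and C.-J.~Lu. An online boosting algorithm with theoretical justifications. In \emph{ICML}, 2012.
\bibitem[Dagan et al.(2024)]{dagan} Y.~Dagan, C.~Daskalakis, M.~Fishelson, and N.~Golowich. From external to swap regret 2.0. In \emph{STOC}, 2024. arXiv:2310.19786.
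\bibitem[Fouillen et al.(2018)]{fouillen} E.~Fouillen, C.~Boyer, and M.~Sangnier. Proximal boosting: aggregating weak learners to minimize non-differentiable losses. arXiv:1808.09670, 2018.
\bibitem[Friedman(2001)]{friedman} J.~H.~Friedman. Greedy function approximation: a gradient boosting machine. \emph{Annals of Statistics}, 2001.
\bibitem[Gr{\o}nlund et al.(2019)]{gronlund} A.~Gr{\o}nlund, K.~G.~Larsen, and A.~Mathiasen. Optimal minimal margin maximization with boosting. arXiv:1901.10789, 2019.
\bibitem[Grubb and Bagnell(2011)]{gb} A.~Grubb and J.~A.~Bagnell. Generalized boosting algorithms for convex optimization. In \emph{ICML}, 2011.
\bibitem[Hazan and Singh(2021)]{hs} E.~Hazan and K.~Singh. Boosting for online convex optimization. In \emph{ICML}, 2021.
\bibitem[Hu et al.(2017)]{hu} H.~Hu, W.~Sun, A.~Venkatraman, M.~Hebert, and J.~A.~Bagnell. Gradient boosting on stochastic data streams. In \emph{AISTATS}, 2017.
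\bibitem[Jeong and Kim(2009)]{jk} H.~Jeong and Y.-H.~Kim. Sparse linear representation. arXiv:0905.1990, 2009.
\bibitem[Khaled and Richt\'arik(2019)]{kr} A.~Khaled and P.~Richt\'arik. Gradient descent with compressed iterates. arXiv:1909.04716, 2019.
\bibitem[Lu et al.(2020)]{agbm} H.~Lu, S.~P.~Karimireddy, N.~Ponomareva, and V.~Mirrokni. Accelerating gradient boosting machines. In \emph{AISTATS}, 2020.
\bibitem[Lu and Mazumder(2020)]{lm} H.~Lu and R.~Mazumder. Randomized gradient boosting machine. \emph{SIAM Journal on Optimization}, 2020.
\bibitem[Mallat and Zhang(1993)]{mz} S.~Mallat and Z.~Zhang. Matching pursuits with time-frequency dictionaries. \emph{IEEE Transactions on Signal Processing}, 1993.
\bibitem[Noarov and Roth(2026)]{nr} G.~Noarov and A.~Roth. Defensive boosting for online probabilistic forecasting. arXiv:2608.13554, 2026.
\bibitem[Oza and Russell(2001)]{oza} N.~Oza and S.~Russell. Online bagging and boosting. In \emph{AISTATS}, 2001.
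\bibitem[Peng and Rubinstein(2024)]{pr} B.~Peng and A.~Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. In \emph{STOC}, 2024.
\end{thebibliography}

\newpage
\appendix
\noindent\textbf{Supplementary Material}

\section{Proof of Proposition~\ref{prop:edge}}\label{app:edge}

\begin{proof}
In this proof, let $(x,z)$ be the pair at a uniformly random position of the stream, and take $L^2$ norms under its law. Let $p$ be the orthogonal projection of $z$ onto the closure of $\cF$. The batch edge inequality extends from $\cF$ to $p$, because the distance to $\cH$ is continuous. Since $\cH\subseteq\cF$, Pythagoras' theorem gives
\begin{align*}
\inf_{h\in\cH}\nrm{z-h}^2&=\nrm{z-p}^2+\inf_{h\in\cH}\nrm{p-h}^2\\
&\le\nrm{z-p}^2+(1-\gamma)\nrm{p}^2=(1-\gamma)\nrm{z}^2+\gamma\nrm{z-p}^2 .
\end{align*}
Now use $\nrm{z-p}\le\nrm{z-f}$ for $f\in\cF$, and add the regret bound.
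\end{proof}

\section{Proof of Theorem~\ref{thm:abs}}\label{app:abs}

The following three facts are also used in Appendix~\ref{app:rel}.

\begin{lemma}
(i) Let $\psi$ be $a$-strongly convex and $b$-smooth with $a\ge0$, and let $z=u-\nabla\psi(u)/b$. For all $y$ and $v$,
\begin{equation}\label{eq:step}
\psi(y)\le\psi(v)+\frac{b-a}2\|v-u\|^2+\frac b2\big(\|z-y\|^2-\|z-v\|^2\big).
\end{equation}
(ii) Let $\ell$ be $\lambda$-strongly convex, let $c>0$, and let $s=\lambda/(\lambda+c)$. For all $v$,
\begin{equation}\label{eq:shrink}
\ell(sv)+\frac c2\|sv\|^2\le\ell(v)+\frac c{\lambda+c}\big(\ell(0)-\ell(v)\big).
\end{equation}
(iii) For all $z$, $v$ and $k\ge1$,
\begin{equation}\label{eq:id}
\rho_k\|z\|^2+(1-\rho_k)\Big\|z-\frac v{1-\rho_k}\Big\|^2=\|z-v\|^2+\omega_k\|v\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
(i) The function $q(y)=\psi(u)+\langle\nabla\psi(u),y-u\rangle+\frac b2\|y-u\|^2$ differs from $\frac b2\|z-y\|^2$ by a constant. Smoothness gives $\psi(y)\le q(y)$, and strong convexity gives $q(v)\le\psi(v)+\frac{b-a}2\|v-u\|^2$.

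(ii) Strong convexity gives $\ell(sv)\le s\ell(v)+(1-s)\ell(0)-\frac\lambda2s(1-s)\|v\|^2$, and $\lambda(1-s)=cs$.

(iii) Both sides equal $\|z\|^2-2\langle z,v\rangle+\|v\|^2/(1-\rho_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abs}]
Let $e_i=\sum_t\|z_t-y_t^i\|^2$. The edge of $\cA_i$ says that $e_i\le(1-\gamma)e_{i-1}+R(T)$. Hence
\begin{equation}\label{eq:chain}
\sum_t\|z_t-y_t\|^2\le\rho\sum_t\|z_t\|^2+R(T)/\gamma .
\end{equation}
By \eqref{eq:id}, $\rho\|z_t\|^2\le\|z_t-u_t\|^2+\omega\|u_t\|^2$. Applying \eqref{eq:step} to $\ell_t$ with $v=u=u_t$ and summing, we get
\[
\sum_t\ell_t(y_t)\le\sum_t\Big[\ell_t(u_t)+\frac{\beta\omega}2\|u_t\|^2\Big]+\frac{\beta R(T)}{2\gamma}.
\]
Since $u_t$ minimizes the bracket, \eqref{eq:shrink} with $c=\beta\omega$ bounds it by $\ell_t(f(x_t))+\Phi_N[\ell_t(0)-\ell_t(f(x_t))]$. This proves the regret bound.

If the edge holds in expectation, then so do \eqref{eq:chain} and the regret bound. For i.i.d.\ data the hypotheses $h_t^i$ are independent of $(x_t,\ell_t)$, so $\E\,\ell_t(y_t)=L(\sum_ih_t^i)$. Jensen's inequality gives the bound for $\bar y$.
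\end{proof}

\section{Proof of Theorem~\ref{thm:rel}}\label{app:rel}

We view every target and hypothesis as a random vector, by evaluating it on the evaluation pair. Call a random vector \emph{available} at a stage if it is a fixed member of $\cF$ plus a linear combination, with constant coefficients, of hypotheses of earlier stages. Put $\xi=2r_n/\gamma$. The first lemma is the only place where the schedule matters.

\begin{lemma}\label{lem:stage}
Assume (E). If a stage has target $v$ and hypothesis $h$, and $g$ is available at that stage, then
\[
\nrm{v-h}^2\le(1-\gamma)\nrm{v}^2+\gamma\nrm{v-g}^2+r_n\big(1+\nrm{v}^2\big).
\]
\end{lemma}

\begin{proof}
Let this be stage $q$. Condition on all randomness used by stages $1,\dots,q-1$. Those stages never depend on later ones.

In the stochastic schedule, $g$ is now a fixed member of $\cF$, and $v$ is a fixed function of the example. The copy's $j$th hypothesis is independent of its $j$th example, which has law $D$. The kept index is uniform. So \eqref{eq:rel} with $f=g$ is the conditional form of the claim.

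In the adversarial schedule, condition also on the level-$(q-1)$ block that contains the evaluation round. All earlier hypotheses are constant on this block, so again $g$ is a fixed member of $\cF$ and $v$ is a fixed function of the example. The sampled stream is independent of the copy's coins. Its $j$th example is uniform on the $j$th sub-block and independent of the hypothesis used on that sub-block. The sub-blocks have equal length. Hence each average in \eqref{eq:rel} equals the corresponding expectation for a uniform round of the block, and \eqref{eq:rel} is again the conditional form of the claim.

In both cases, take expectations.
\end{proof}

With $g=0$, this lemma shows by induction that all targets and hypotheses are square integrable, since the gradients are Lipschitz.

\begin{lemma}\label{lem:fit}
Assume (E). Let $Y=\Fit(z,k)$, and let $g$ be available at the first stage of this call. Then
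\begin{align}
\nrm{z-Y}^2&\le\rho_k\nrm{z}^2+(1-\rho_k)\nrm{z-g}^2+\xi\big(1+\nrm{z}^2\big),\label{eq:fit1}\\
\nrm{z-Y}^2&\le\nrm{z-g}^2+\omega_k\nrm{g}^2+\xi\big(1+\nrm{z}^2\big).\label{eq:fit2}
\end{align}
\end{lemma}

\begin{proof}
Let $Y_i$ be the $i$th partial sum and $e_i=\nrm{z-Y_i}^2$. The $i$th stage has target $z-Y_{i-1}$, and $g-Y_{i-1}$ is available there. Lemma~\ref{lem:stage} gives
\[
e_i\le(1-\gamma)e_{i-1}+\gamma\nrm{z-g}^2+r_n(1+e_{i-1}).
\]
First take $g=0$. Since $r_n\le\gamma/2$, we get $1+e_i\le(1-\gamma/2)(1+e_{i-1})+\gamma(1+e_0)$. By induction, $1+e_i\le2(1+e_0)$ for all $i$. For general $g$, the last term of the recursion is thus at most $2r_n(1+\nrm{z}^2)$, and unrolling gives \eqref{eq:fit1}. To get \eqref{eq:fit2}, apply \eqref{eq:fit1} to $g/(1-\rho_k)$ and use \eqref{eq:id}.
\end{proof}

The next lemma shows that the guide nearly minimizes the penalized loss.

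\begin{lemma}\label{lem:guide}
Let the losses be as in Theorem~\ref{thm:rel}. Let $\tau>0$ satisfy $\tau/b\ge\epsilon\rho/2$, use the parameters \eqref{eq:par}, and assume (E). Then $\theta=(1-1/(2\chi))^K$ is at most $\epsilon\rho$, and every $u\in\cF$ satisfies
\[
L(F_K)+\frac\tau2\nrm{F_K}^2\le\theta L(0)+(1-\theta)\Big[L(u)+\frac{(1+\epsilon)\tau}2\nrm{u}^2\Big]+3b\chi\xi W(u).
\]
\end{lemma}

\begin{proof}
The bound on $\theta$ follows from the choice of $K$. Put $a=\lambda+\tau$, $\nu=\tau/b$ and $\alpha=1/(2\chi)=a/(2b)$, so that $\alpha\ge\nu/2$. The choice of $M$ gives
\[
\omega_M\le2\rho_M\le\epsilon^3\rho^2/64\le\epsilon\nu^2/16 .
\]
In particular $2\omega_M\le\alpha^2/2$. Also (E) gives $3\xi\le\alpha^2/2$. Therefore
\begin{equation}\label{eq:slack}
2\omega_M+3\xi\le\alpha^2\qquad\text{and}\qquad b\,\omega_M\le\alpha\epsilon\tau/2 .
\end{equation}

The loss $\psi=\ell+\frac\tau2\|\cdot\|^2$ is $a$-strongly convex and $b$-smooth. Let $\Psi(Y)=\E\,\psi(Y)$. Fix $k$ and write
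\[
F=F_{k-1},\qquad z=F-\nabla\psi(F)/b,\qquad g=(1-\alpha)F+\alpha u,\qquad d=\nrm{F-u}.
\]
The vector $g$ is available when the call $F_k=\Fit(z,M)$ begins. By \eqref{eq:step} and \eqref{eq:fit2},
\[
\Psi(F_k)\le\Psi(g)+\frac{b-a}2\alpha^2d^2+\frac b2\Big[\omega_M\nrm{g}^2+\xi\big(1+\nrm{z}^2\big)\Big].
\]
We bound the terms on the right. Strong convexity gives
\[
\Psi(g)\le(1-\alpha)\Psi(F)+\alpha\Psi(u)-\frac a2\alpha(1-\alpha)d^2 .
\]
The triangle inequality gives $\nrm{g}^2\le2\nrm{u}^2+2d^2$. The map $y\mapsto y-\nabla\psi(y)/b$ is non-expansive, because $\psi$ is convex and $b$-smooth. So $\nrm{z}\le\nrm{F}+G/b$, and hence $1+\nrm{z}^2\le3W(u)+3d^2$.

Since $a=2\alpha b$, the total coefficient of $d^2$ is $\frac b2(-\alpha^2+2\omega_M+3\xi)$. This is nonpositive by \eqref{eq:slack}. Using also the second part of \eqref{eq:slack},
\[
\Psi(F_k)\le(1-\alpha)\Psi(F_{k-1})+\alpha\Big[\Psi(u)+\frac{\epsilon\tau}2\nrm{u}^2\Big]+\frac{3b\xi}2W(u).
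\]
Unroll this from $\Psi(F_0)=L(0)$, and use $1/\alpha=2\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rel}]
Here $\tau/b\ge\omega/(1+\omega)=\rho$, so Lemma~\ref{lem:guide} applies. Let $F=F_K$ and $z=F-\nabla\ell(F)/\beta$. As above, $\nrm{z}\le\nrm{F}+G/\beta$. Apply \eqref{eq:step} to $\ell$ with $v=u=F$, and then \eqref{eq:fit2} with $g=F$. Since $2\xi\le\epsilon\rho\le\epsilon\omega$,
\[
L(S)\le L(F)+\frac\beta2\Big[(\omega+2\xi)\nrm{F}^2+\xi\Big(1+\frac{2G^2}{\beta^2}\Big)\Big]
\le L(F)+\frac\tau2\nrm{F}^2+\beta\xi W(0).
\]
Put $c=(1+\epsilon)^2\beta\omega$. Because $(3b\chi+\beta)\xi\le8b\chi r_n/\gamma$, Lemma~\ref{lem:guide} now gives
\[
L(S)\le\theta L(0)+(1-\theta)\Big[L(u)+\frac c2\nrm{u}^2\Big]+\cE_n(u)\qquad\text{for all }u\in\cF .
\]
Taking $u=f$ proves \eqref{eq:convex}. For $\lambda>0$, take $u=\frac\lambda{\lambda+c}f$. Then $\cE_n(u)\le\cE_n(f)$, and \eqref{eq:shrink} gives
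\[
L(S)-L(f)\le\Big(\theta+\frac c{\lambda+c}\Big)\Delta(f)+\cE_n(f).
\]
Finally, $\theta\le\epsilon\rho\le\epsilon\Phi_N$ and $c/(\lambda+c)\le(1+\epsilon)^2\Phi_N\le(1+3\epsilon)\Phi_N$. This proves \eqref{eq:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lip}}\label{app:lip}

\begin{proof}
(a) Fix the run, and let $L$ and $\nrm{\cdot}$ average over rounds only. Inequality \eqref{eq:chain} holds with $z_t=u_t$, so $\nrm{u-y}\le\sqrt\rho\,\nrm{u}+\sqrt{R(T)/(\gamma T)}$. By the Lipschitz property and $\nrm{u}\le\nrm{u}^2/(2C)+C/2$,
\[
L(y)\le\Big[L(u)+\frac{G\sqrt\rho}{2C}\nrm{u}^2\Big]+\frac{GC\sqrt\rho}2+G\sqrt{\frac{R(T)}{\gamma T}} .
\]
By the choice of $u_t$, the bracket is at most $L(f)+GC\sqrt\rho/2$.

(b) Let $\hat L(Y)=\E\,\hat\ell(Y)$ and $F=F_K$. By \eqref{eq:fit1} with $z=g=F$, and since $\xi\le\epsilon\rho$,
\[
\nrm{F-S}^2\le(1+\epsilon)\rho\nrm{F}^2+\xi .
\]
The smoothing error is $G^2/(2\beta)=\epsilon GC\sqrt\rho/2$. Hence
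\begin{align*}
L(S)&\le L(F)+\frac{GC\sqrt\rho}2+\frac G{2C\sqrt\rho}\nrm{F-S}^2\\
&\le\hat L(F)+\frac\tau2\nrm{F}^2+\frac{1+\epsilon}2GC\sqrt\rho+\beta\xi .
\end{align*}
We have $\tau/\beta\ge\epsilon\rho$, so $\tau/b\ge\epsilon\rho/2$, and Lemma~\ref{lem:guide} applies to $\hat\ell$. Use it with $u=f$, together with $\hat L(0)-\hat L(f)\le GC$ and $\hat L(f)\le L(f)$. This gives
\[
L(S)-L(f)\le\Big(\epsilon\sqrt\rho+\frac{(1+\epsilon)^2}2+\frac{1+\epsilon}2\Big)GC\sqrt\rho+\cE_n(f).
\]
The factor in parentheses is at most $1+3\epsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We need a dictionary that has edge $\gamma$ and little more. The lemma below is a random covering argument in the manner of \citet{jk}, and we include a proof for completeness.

\begin{lemma}\label{lem:dict}
Let $0<\sigma<(1-\gamma)^N$. For large $d$ there are a finite set $A$ of unit vectors in $\R^d$ and a unit vector $w$ such that:

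(i) $\min_{a\in A}\dist(v,\R a)^2\le(1-\gamma)\|v\|^2$ for every $v\in\R^d$;

(ii) $\dist(w,V)^2\ge\sigma$ for every subspace $V$ spanned by at most $N$ members of $A$.
\end{lemma}

\begin{proof}
The squared distance from a uniform unit vector to a fixed $k$-dimensional subspace has law $\mathrm{Beta}(\frac{d-k}2,\frac k2)$. For fixed $k\ge1$, its density at $t$ is $\Theta(d^{k/2})\,t^{(d-k)/2-1}(1-t)^{k/2-1}$. So for fixed $s\in(0,1)$, the squared distance is at most $s$ with probability $s^{d/2}e^{o(d)}$.

Choose $s$ with $\sigma^{1/N}<s<1-\gamma$, and let $p=s^{d/2}e^{o(d)}$ be this probability for $k=1$. Let $\eta=\sqrt{1-\gamma}-\sqrt s$, and fix an $\eta$-net of the sphere with at most $(3/\eta)^d$ points. Draw $\lceil d^2/p\rceil$ independent uniform unit vectors. A given net point is farther than $\sqrt s$ from all of their lines with probability at most $e^{-d^2}$. For large $d$, a union bound gives a draw $A$ for which this happens to no net point. The triangle inequality then gives (i).

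Now draw $w$ uniformly. The subspaces in (ii) are contained in at most $|A|^N$ subspaces of dimension $N$. Thus (ii) fails with probability at most
\[
|A|^N\sigma^{d/2}e^{o(d)}=(\sigma/s^N)^{d/2}e^{o(d)},
\]
which is less than one for large $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $A$ and $w$ from Lemma~\ref{lem:dict}, with $\sigma$ close to $\rho$, and let $m=d$. Inputs are $d\times d$ orthogonal matrices. Put
\[
f_v(x)=xv,\qquad \mathcal C=\bigcup_{a\in A}\R a,\qquad \cH=\{f_v:v\in\mathcal C\}.
\]
By (i), $A$ spans $\R^d$, so $\cF=\{f_v:v\in\R^d\}$.

\emph{Part (a).} Since $\|f_v(x)-f_{v'}(x)\|=\|v-v'\|$ for every $x$, property (i) gives the batch edge under every input distribution. By Proposition~\ref{prop:edge}, it remains to give learners with small regret.

On an i.i.d.\ stream, let $\mu=\E[x^\top z]$ and $Z^2=\E\|z\|^2$. Then $\|\mu\|\le Z$ and
\[
\E\|z-f_v(x)\|^2=Z^2-\|\mu\|^2+\|v-\mu\|^2 .
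\]
Let $\hat\mu_j$ be the mean of $x_i^\top z_i$ over $i<j$, with $\hat\mu_1=0$. Then $\E\|\hat\mu_j-\mu\|^2\le s_j^2Z^2$, where $s_j^2=\min\{1,2/j\}$. The learner plays $f_{v_j}$, where $v_j$ is a point of $\mathcal C$ nearest to $\hat\mu_j$. We have $\|v_j-\mu\|\le\dist(\mu,\mathcal C)+2\|\hat\mu_j-\mu\|$ and $\dist(\mu,\mathcal C)\le Z$. So the expected regret in step $j$ is at most $4(s_j+s_j^2)Z^2$, which gives $r_n=O(n^{-1/2})$.

On an arbitrary stream with $\|z_j\|\le Z$, the best $v\in\mathcal C$ has norm at most $Z$. Run randomized exponential weights over a $1/n$-grid of that part of $\mathcal C$. For $J$ experts and bounded losses its expected regret is $O(\sqrt{n\ln J})$ \citep{cbl}. Here $J=O(n)$, so $r_n\to0$.

\emph{Reduction to linear combinations.} Let $x$ be Haar distributed, and let $\ell(y)=\phi(x^\top y)$ for a convex function $\phi\ge0$. We claim that every $N$-query predictor satisfies
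\begin{equation}\label{eq:span}
L(Y)\ge\min_V\inf_{v\in V}\phi(v),
\end{equation}
where $V$ ranges over the subspaces in (ii).

Condition on the predictor's own randomness. We may assume that it queries exactly $N$ unit vectors of $A$, since $xa$ determines $x(ca)$ for every scalar $c$. For a tuple $\mathbf a\in A^N$, let $E$ be the event that the queries are $\mathbf a$. Let $V$ be the span of $\mathbf a$, let $P$ be the orthogonal projection onto $V$, and let $U=2P-I$. The map $x\mapsto xU$ preserves Haar measure and leaves $xa$ unchanged for all $a\in V$. It therefore preserves $E$, and on $E$ it preserves the output $Y$. By convexity,
\[
\E\big[1_E\,\phi(x^\top Y)\big]
=\E\Big[1_E\,\frac{\phi(x^\top Y)+\phi(Ux^\top Y)}2\Big]
\ge\E\big[1_E\,\phi(Px^\top Y)\big]\ge\Pr(E)\inf_{v\in V}\phi(v).
\]
Summing over the finitely many tuples proves \eqref{eq:span}.

\emph{Part (b).} Write $v=sw+e$ with $e\perp w$, and let
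\[
\phi(v)=\frac\lambda2(1-s)^2+\frac\beta2\|e\|^2 .
\]
The losses are $\lambda$-strongly convex and $\beta$-smooth. For $f^*=f_w$ we have $L(f^*)=0$ and $\Delta(f^*)=\lambda/2$. If $v\in V$, then (ii) gives
\[
s^2=\langle v,Pw\rangle^2\le(1-\sigma)(s^2+\|e\|^2).
\]
Hence $\beta\|e\|^2\ge cs^2$ with $c=\beta\sigma/(1-\sigma)$, and
\[
\phi(v)\ge\min_{s\in\R}\Big\{\frac\lambda2(1-s)^2+\frac c2s^2\Big\}=\frac c{\lambda+c}\,\Delta(f^*).
\]
As $\sigma\uparrow\rho$, the factor $c/(\lambda+c)$ tends to $\Phi_N$.

\emph{Part (c).} Let $\phi(v)=G\|v-Cw\|$ and $f^*=f_{Cw}$. Then $L(f^*)=0$, and \eqref{eq:span} gives $L(Y)\ge GC\sqrt\sigma$. Taking $\sigma$ close enough to $\rho$ completes both parts.
\end{proof}

\paragraph{Scalar outputs.}
Keep $A$, $w$ and $\mathcal C$. Let $x\sim\mathcal N(0,I_d)$, $f_v(x)=\langle v,x\rangle$ and $\ell(y)=\frac\lambda2(y-f_w(x))^2$. The batch edge holds under this input distribution. The event $E$, and the output $Y$ on $E$, are functions of $Px$. The variable $\langle w-Pw,x\rangle$ is centered, is independent of $Px$, and has variance at least $\sigma$. Hence $\E[1_E\,\ell(Y)]\ge\Pr(E)\lambda\sigma/2$. Summing over tuples gives $L(Y)-L(f_w)\ge\sigma\Delta(f_w)$.

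The i.i.d.\ learner of part (a) also works here, if $\hat\mu_j$ averages $z_ix_i1\{\|x_i\|\le j^{1/4}\}$ over $i<j$. Bounding its variance directly and its bias by Cauchy--Schwarz, we may take, for $j\ge2$,
\[
s_j^2=\frac{\sqrt j}{j-1}+\E\big[\|x\|^21\{\|x\|>j^{1/4}\}\big].
\]
This tends to zero, so $r_n\to0$.

\section{Counter Example for Concurrent Learners}\label{app:counter}

We show that SGB and Alg.~\ref{alg:abs} lose their exponential regret bounds under a relative edge. Let there be a single input, let $\cH=\cF=\R$, and let $\ell_t(y)=\frac12(y-1)^2$ in every round.

At each step, the weak learner tosses a fresh coin. With probability $\gamma$ it outputs the mean $\hat\mu_j$ of its past targets, and otherwise it outputs $0$. Its expected loss is $(1-\gamma)z_j^2+\gamma(z_j-\hat\mu_j)^2$. On bounded targets the running mean has regret $O(\ln n)$ for the square loss \citep{cbl}. So this learner has relative edge $\gamma$ with $r_n=O(\ln n/n)$.

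Consider a booster that predicts a linear combination of the current outputs of $N$ independent copies, with coefficients fixed before the round. Given the past, its prediction is $y=\sum_ic_iB_i$, where the $c_i$ are constants and the $B_i$ are independent Bernoulli$(\gamma)$ variables. Let $s=\gamma\sum_ic_i$ be its mean. By Cauchy--Schwarz, its variance $\gamma(1-\gamma)\sum_ic_i^2$ is at least $\frac{1-\gamma}{\gamma N}s^2$. Therefore, in every round,
\[
\E(y-1)^2\ge\min_{s\in\R}\Big\{(1-s)^2+\frac{1-\gamma}{\gamma N}s^2\Big\}=\frac{1-\gamma}{1-\gamma+\gamma N}.
\]
The expected average regret is thus $\Omega(1/N)$ for every horizon and every choice of step sizes, even though $\kappa=1$.

\end{document}
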